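# Polynomial Freezing and Remanence in Zero-Temperature Sequential Dynamics with a Flip Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dandi, Gamarnik, Pernice and Zdeborová derived mean-field equations for sequential dynamics in the Sherrington–Kirkpatrick model. Their zero-temperature numerics suggest that the flip rate decays polynomially and that the initial condition is never forgotten. We study the long-time behavior of these equations when a spin flips only if its field opposes it by more than a threshold $\kappa\ge0$.

For every $\kappa>0$ we prove both phenomena. The total number of flips per spin is finite, but at least $t^{-1-o(1)}$ flips per spin remain after $t$ passes. The remanent magnetization is at least $ce^{-C/\kappa}$.

For $\kappa=0$ we prove that the flip rate is square integrable, together with a dichotomy. Either the flip rate is not integrable, or the remanent magnetization is positive and the limiting energy is strictly suboptimal. An unconditional polynomial lower bound at $\kappa=0$ remains open.

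## 1 Introduction

Let $J$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$. The Sherrington–Kirkpatrick (SK) energy on $\{\pm1\}^N$ is $H(\boldsymbol\sigma)=\frac12\langle\boldsymbol\sigma,J\boldsymbol\sigma\rangle$. The zero-temperature systematic scan starts from a uniformly random configuration and visits the spins cyclically, setting
$$\boldsymbol\sigma_i\leftarrow\operatorname{sign}\big((J\boldsymbol\sigma)_i+\kappa\boldsymbol\sigma_i\big).$$
For $\kappa=0$ this is the sequential algorithm of [Par95]. For $\kappa>0$ it is local search with a tolerance: moves that gain less than $2\kappa$ are declined.

The paper [DGPZ25] obtained closed equations for a block version of the case $\kappa=0$. They hold for a fixed number of passes, as $N\to\infty$ and then the relative block size tends to zero. Solving them for twenty passes, its authors observed a remanent magnetization and an apparently polynomial decay of the flip rate. They left the verification of this decay as an open question.

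Polynomial decay is not the obvious outcome. Flips trigger further flips, and a subcritical cascade would die out exponentially. We show that this never happens for any positive threshold, however small or large. We also obtain partial answers at $\kappa=0$. The theorems concern the limiting equations, so time tends to infinity after $N$.

### 1.1 Prior work in physics and probability literature

Remanence after a quench was studied numerically in [Kin86, Par95], and through the mean-field equations of parallel dynamics in [EO92]. Thresholds for parallel dynamics appear in [EBKZ24]. The picture of local fields diffusing towards an absorbing boundary is developed heuristically in [EBBM06, Hor07, MW15]. Section 6 justifies that picture at late times for $\kappa>0$, with error bounds.

Kanoria and Montanari [KM11] obtained the parallel equations from majority dynamics on trees and proved positivity of the response. Proposition 4 is the sequential counterpart. Huang and Sellke [HS25] showed that stable algorithms cannot find gapped local optima. That result restricts the states reached but gives no rate of freezing.

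### 1.2 Prior work in theoretical computer science literature

Local search on a complete graph with random weights terminates after polynomially many flips [ABPW17]. This bounds the running time in terms of $N$. We instead bound the number of passes needed for a given macroscopic accuracy. Controlling the number of flips by the energy is classical; see [BCOTT16] for majority dynamics.

### 1.3 The proof technique

Let $\tau$ be four times the number of flips per spin still to come. For $\kappa>0$, a late flip is almost never undone. Each field therefore moves like a Brownian motion in the clock $\tau$. A spin flips at the first update at which its field has crossed the threshold, and it crosses with some *overshoot*.

By the definition of the clock, flips occur at a constant rate. We insert this fact into a first-passage identity. It forces the total remaining overshoot to be at most $\tau^{2-o(1)}$, far below its natural scale $\tau^{3/2}$. On the other hand, a pass that advances the clock by $w$ produces total overshoot of order at least $w^{3/2}$. A typical pass therefore has $w\le\tau^{2-o(1)}$, which gives $\tau\ge t^{-1-o(1)}$.

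Identities of this kind are classical for Brownian motion [Pes02], as is the role of the overshoot under discrete observation [Sie79]. The work lies in controlling the memory terms, since there is no small parameter. For this we use the fact that the effective single-spin process is ferromagnetic.

### 1.4 Notational conventions

We write $\|\cdot\|$ for the $L^2$ norm, $y^-=\max(-y,0)$, and $\operatorname{osc}_I$ for the supremum minus the infimum over $I$. The letter $B$ denotes a standard Brownian motion. Positive constants $c,C$ may change from line to line. They are absolute in Sections 2–4 and may depend on $\kappa$ and the solution afterwards.

### 1.5 Paper organization

Section 2 states the results and Section 3 collects tools. Section 4 treats all $\kappa\ge0$. Sections 5–7 prove the polynomial lower bound. Section 8 describes what is left open.

## 2 Main result

For a position $x\in[0,1]$, the effective process has $\sigma^0_x$ uniform on $\{\pm1\}$ and
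$$h^t_x=G^t_x+\sum_{s=0}^{t-1}f^t_s(x)\sigma^s_x,\qquad \sigma^t_x=\operatorname{sign}(h^t_x+\kappa\sigma_x^{t-1}).\tag{1}$$
Here $G_x$ is centered Gaussian with covariance $\Sigma(x)$, independent of $\sigma^0_x$. With $C_{st}(x)=\mathbb E\sigma^s_x\sigma^t_x$ and $A_{-1,t}=0$, the equations are
$$\begin{aligned}
\Sigma_{st}(x)&=\int_0^xC_{st}(y)\,dy+\int_x^1C_{s-1,t-1}(y)\,dy,\\
f^t_s(x)&=\int_0^xA_{s,t}(y)\,dy+\int_x^1A_{s-1,t-1}(y)\,dy,\\
A_{0:t-1,t}(x)&=\Sigma^{(t)}(x)^{-1}\,\mathbb E\big[(G^1_x,\dots,G^t_x)^\top\sigma_x^t\big].
\end{aligned}\tag{2}$$
A *solution* is continuous in $x$ and has every leading block $\Sigma^{(t)}(x)$ invertible. By Gaussian integration by parts, $A_{s-1,t}$ is the derivative of $\mathbb E\sigma^t$ under a shift of $G^s$.

For $\kappa=0$ these are the equations of [DGPZ25]. The additional term in their recursion for $A$ vanishes, by induction and the same integration by parts. Their Theorem 1 shows that the solution exists and describes the block scan in the double limit above. Their derivation carries over to $\kappa>0$, which only adds the known vector $\kappa\boldsymbol\sigma^{t-1}$ to the field. Our proofs do not use this last remark.

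Position $x$ is updated at the times $u=t-1+x$. For such $u$, define the flip rate, the number of flips per spin, and the energy by
$$\rho(u)=\tfrac12\big(1-C_{t,t-1}(x)\big),\qquad F(u)=\int_0^u\rho,\qquad e'(u)=\mathbb E[(\sigma^t_x-\sigma^{t-1}_x)h^t_x],\quad e(0)=0.$$
The overlap with the initial condition is $m(u)=\int_0^xC_{0t}+\int_x^1C_{0,t-1}$.

### 2.1 Main theorems

**Theorem 1.** *Let $\kappa>0$. Every solution of (1)–(2) satisfies*
$$\int_0^\infty\rho\le\frac1{\sqrt{2\pi}\,\kappa},\qquad\int_t^\infty\rho\ \ge\ t^{-1-o(1)}\quad(t\to\infty).$$
*The same lower bound holds for $e(\infty)-e(t)$.*

Thus, if the fraction of spins flipped in pass $t$ is $t^{-a+o(1)}$, then $1\le a\le2$.

**Theorem 2.** *Let $\kappa\ge0$. Every solution of (1)–(2) satisfies*
$$\int_0^\infty\rho^2\le\frac2\pi,\qquad m(u)\ge c\,e^{-CF(u)}.$$
*In particular $m(u)\ge ce^{-C\sqrt u}$. If $\kappa>0$, then $\inf_um(u)\ge ce^{-C/\kappa}$.*

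### 2.2 Energy achieved by the dynamics

Let $P_*=\lim N^{-1}\mathbb E\max H$.

**Corollary.** *Let $\kappa=0$. Either $\int\rho=\infty$, or $\inf_u m(u)>0$ and $e(\infty)<P_*$.*

In the first case, any decay exponent of $\rho$ lies in $[\frac12,1]$. In this sense at least one of the two observations of [DGPZ25] persists for all time.

*Proof.* If $\int\rho<\infty$, then $m\ge m_0>0$ by Theorem 2.

Let $S_\eta=\{H\ge\max H-\eta N\}$ and let $H'$ be an independent copy of $H$. Since $H+\sqrt\eta H'$ has the law of $\sqrt{1+\eta}\,H$, we have $\mathbb E\max_{S_\eta}H'\le C\sqrt\eta N$. By Sudakov minoration, with probability at least $1/2$ the set $S_\eta$ is covered, up to sign, by $e^{C\sqrt\eta N}$ Hamming balls of radius $\sqrt\eta N$. On this event $|S_\eta|\le e^{m_0^2N/16}$, if $\eta$ is small.

Hoeffding's inequality then shows that, with high conditional probability, no point of $S_\eta$ has overlap $m_0/2$ or more with the independent initial condition. If $e(\infty)=P_*$, the block scan would find such a point with high probability, by [DGPZ25]. ∎

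### 2.3 Organization of the proof

Proposition 5 shows that spins which have never flipped supply enough of the late flips. Proposition 10 shows that a spin's history barely predicts whether it is close to flipping. This makes the Brownian approximation accurate enough for the overshoot bound, Proposition 12. Lemma 13 converts that bound into a number of passes.

## 3 Preliminaries

We use three standard facts about centered Gaussian families.

* **(G1)** [Pit82] If all covariances are nonnegative, then increasing functions of the family are nonnegatively correlated.
* **(G2)** [Šid67] $\mathbb P(|Z_i|\le a_i\ \forall i)\ge\prod_i\mathbb P(|Z_i|\le a_i)$.
* **(G3)** (Dudley, Borell; see [LT91]) Let $(V_s)_{s\in[0,1]}$ be continuous, with $\mathbb E(V_s-V_{s'})^2\le C|s-s'|$ and $\mathbb EV_s^2\le\varsigma^2\le\frac14$. Then $\mathbb P(\sup|V|>C'\varsigma\sqrt{\log(1/\varsigma)}+r)\le2e^{-r^2/2\varsigma^2}$.

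**Continuous time.** Let $X$ be uniform on $[0,1]$, and let $\sigma(u)$ be the spin at position $X$ after its updates at times $\le u$. Let $\mathcal H$ be the $L^2$ space of the history $(X,\sigma(\cdot))$. Let $\mathcal P_u$ be the $\sigma$-field generated by $X$ and the spins up to time $u$.

By (2), $\Sigma_{st}(x)=\langle\sigma(s-1+x),\sigma(t-1+x)\rangle$. We may therefore drive (1) by $G(u)=W\sigma(u)$, where $W$ is an isonormal Gaussian process on $\mathcal H$, independent of $(X,\sigma^0)$. Define $W^*$ by $\langle W^*Z,\xi\rangle=\mathbb E[Z\,W\xi]$. Integration by parts gives
$$\zeta(u):=W^*\sigma(u)=\int_0^uK(u,v)\sigma(v)\,dv.$$
Here $K(u,s-1+y)=A_{s-1,n}(y)$, where $n$ counts the updates of $y$ up to time $u$.

Comparing with (2), the continuous process
$$h(u)=G(u)+\zeta(u)$$
equals $h^t_X$ at the update times. Set $\chi(u)=\int_0^uK(u,v)\,dv$.

The *margin* is $\lambda(u)=\kappa+\sigma(u)h(u)$. It is nonnegative just after an update, and exceeds $2\kappa$ just after a flip. The *overshoot* of a flip is $O=|h|-\kappa>0$. Invertibility of $\Sigma$ gives $\rho>0$. For an interval $I=[u,v]$ put $\theta(I)=4\int_I\rho$, so that $\|\sigma(v)-\sigma(u)\|^2\le\theta(I)$.

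**Lemma 1.** *If $\theta=\theta(I)\le\frac12$, then*
$$\mathbb P(\operatorname{osc}_IG>r)\le Ce^{-cr^2/\theta},\qquad\|\operatorname{osc}_I\zeta\|\le C\theta\sqrt{\log(1/\theta)}.$$

*Proof.* The first bound is (G3) after rescaling.

The increment $\Delta$ of $\sigma$ over $I$ is bounded by $2$ and is nonzero with probability at most $\theta$. Hence
$$\|W^*\Delta\|=\sup_{\|\xi\|=1}\mathbb E[\Delta\, W\xi]\le C\theta\sqrt{\log(1/\theta)}.$$
Split $I$ into $2^k$ parts with equal $\theta$. The largest increment of $\zeta$ over these parts has norm at most $C2^{-k/2}\theta\sqrt{\log(2^k/\theta)}$. Sum over $k$. ∎

**Lemma 2.** *We have $e(u)=\mathbb E[\sigma(u)G(u)]=\langle\sigma(u),\zeta(u)\rangle\le\sqrt{2/\pi}$.*

*Proof.* The middle expression vanishes at $0$. Over $[u,u+\epsilon]$ it changes by $\mathbb E[\Delta h(u)]+\langle W^*\Delta,\Delta\rangle$. By Lemma 1, the second term is $O(\epsilon^{3/2}\sqrt{\log(1/\epsilon)})$. So is the cost of replacing $h(u)$ by its value at the update time. Sum and let $\epsilon\to0$. Finally, $\mathbb E|G(u)|=\sqrt{2/\pi}$. ∎

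**Lemma 3.** *There is $\psi\ge0$, with $\inf_{r\ge\epsilon}\psi(r)/r>0$ for every $\epsilon>0$, such that for all $0<s_0<\dots<s_n$,*
$$\mathbb P(B_{s_i}\ge4\sqrt{s_0}\ \forall i)\ge c\sqrt{s_0/s_n}\,\exp\sum_{i<n}\psi\big(\log(s_{i+1}/s_i)\big).$$

*Proof.* Put $y_i=B_{s_i}-4\sqrt{s_0}$. At a constant cost, condition on $y_0\in[\sqrt{s_0},2\sqrt{s_0}]$. Let $w_i=s_{i+1}-s_i$ and $g_i(y)=\mathbb E(y+B_{w_i})_+\ge y$. Let $Q$ be the chain whose transitions are reweighted by $(y_{i+1})_+/g_i(y_i)$. The conditional probability equals
$$\mathbb E_Q\Big[\frac{y_0}{y_n}\prod_{i<n}\frac{g_i(y_i)}{y_i}\Big].$$

Integration by parts gives $\mathbb E(y+B_{w_i})_+^3\le(y^2+3w_i)g_i(y)$ for $y>0$. Hence $\mathbb E_Qy_i^2\le4s_i$ and $Q(y_i\le4\sqrt{s_i})\ge\frac12$. Since $g_i(y)/y$ is decreasing, Jensen's inequality proves the claim with
$$\psi(r)=\tfrac12\log\mathbb E\big(1+\tfrac14\sqrt{e^r-1}\,B_1\big)_+.$$
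This function is continuous, positive for $r>0$, and asymptotic to $r/4$. ∎

## 4 Monotonicity and proof of Theorem 2

**Proposition 4.** *All entries of $f,A,\Sigma,C$ are nonnegative, and $\sigma^t_x$ is nondecreasing in $(\sigma^0_x,G_x)$. The variable $h^t_x+\kappa\sigma^{t-1}_x$ has density at most $1/\sqrt{2\pi}$. Moreover $0\le K\le1$.*

*Proof.* Suppose that $f^s$ and $A_{\cdot,s}$ are nonnegative for $s<t$. Replace $f^t(x)$ by its positive part, keeping $\Sigma$ fixed. Then $\sigma_x^t$ becomes nondecreasing, so the modified $A_{\cdot,t}(x)$ is nonnegative.

The variable $G^t$ has a bounded conditional density given the past. The modification therefore changes $A_{\cdot,t}(x)$ by at most $M_t|f^t(x)^-|$, with $M_t$ independent of $x$. By (2),
$$|f^t(x)^-|\le M_t\int_0^x|f^t(y)^-|\,dy.$$
Grönwall's lemma gives $f^t\ge0$. By induction we obtain monotonicity and $A,K\ge0$.

Lemma 2 now gives $\chi(u)\ge e(u)>0$ for $u>0$. Run the process from $\sigma^0=1$ and from $\sigma^0=-1$ with the same $G$. The two copies stay ordered, and neither flips while $|G|<\kappa+\chi$. So for $x>0$,
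$$C_{0t}(x)\ge\mathbb P\big(|G(v)|<\kappa+e(v)\text{ at the first $t$ updates $v$ of }x\big)>0.\tag{3}$$

If $\Sigma^{(t)}(x)$ has nonnegative entries, then (G1), applied given $\sigma^0$, yields $C_{ss'}(x)\ge C_{0s}(x)C_{0s'}(x)>0$ for $s,s'\le t$. By induction on $t$, the entries of $\Sigma^{(t)}(0)$ are positive. At a first $x$ where an entry vanished, (2) would express it as an integral of positive terms. So no entry vanishes.

Write $G^s=\Sigma_{st}G^t+\tilde G^s$, with $\tilde G$ independent of $G^t$. Given $(\sigma^0,\tilde G)$, the variable $h^t+\kappa\sigma^{t-1}$ increases in $G^t$ at rate at least one. This gives the density bound. Shifting $G^s$ can change $\sigma^t$ only by changing $\sigma^s$, so $K\le2/\sqrt{2\pi}<1$. ∎

*Proof of Theorem 2.* A given update produces a flip with $O\le r$ with probability at most $\sqrt{2/\pi}\,r$. Therefore
$$e'=2\,\mathbb E[\kappa+O;\text{flip}]\ge2\kappa\rho+\sqrt{\pi/2}\,\rho^2.\tag{4}$$
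Together with Lemma 2, this bounds $\int\rho^2$ and $\int\rho$ as claimed in both theorems.

During the first pass $\chi\le1$, so $\rho\ge\mathbb P(B_1>1+\kappa)$. Hence $\kappa+e(\frac12)\ge a_0$ for an absolute $a_0>0$.

Divide $[0,u]$ into at most $1+4F(u)$ intervals with $\theta\le1$. Require $|G|\le a_0/2$ at their endpoints. Inside each interval, require every dyadic increment of level $k$ (in the clock $\theta$) to be at most $ca_02^{-k/4}$ in absolute value. These conditions imply $\sup_{[0,u]}|G|<a_0$. By (G2), they hold with probability at least $e^{-C(1+F(u))}$. Apply (3) for $x\ge\frac12$, and use $C_{0t}\ge0$ elsewhere. ∎

## 5 Late flips

From now on $\kappa>0$. Put
$$\tau(u)=4\int_u^\infty\rho,$$
which is continuous and decreases strictly to zero. The proof of Theorem 2 shows that the event $\mathcal E_0$ of never flipping has probability $p_0>0$.

When $u$ is clear, we write $\tau=\tau(u)$ and $L=\log(1/\tau)$. The notation $a\lesssim b$ means $a\le\tau^{-o(1)}b$ as $u\to\infty$, with a deterministic $o(1)$. A quantity is *negligible* if it is $O(\tau^n)$ for every $n$.

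Between two consecutive flips the field changes by more than $2\kappa$. Assign each such pair to the smallest dyadic interval $I$, in the clock $\tau$, that contains it. Each $I$ receives at most one pair. By Lemma 1,
$$\mathbb E(\#\{\text{flips after }u\}-1)_+\le\sum_I\mathbb P(\operatorname{osc}_Ih>2\kappa)\le C\tau^2L.\tag{5}$$

Let $I_j=[2^{-j-1},2^{-j}]$ and fix $\epsilon\in(0,\frac12)$. Call $j$ *bad* if $I_j$ meets $[\tau(v+1),\tau(v)]$ for some $v$ with $\tau(v)>e^\epsilon\tau(v+1)$. Otherwise call it *good*.

**Proposition 5.** *The probability that the spin flips, and does so for the first time after $u$, is at least $\tau^{1+o(1)}$. For every $\epsilon$, only $o(k)$ indices $j\le k$ are bad. In particular $\tau(u-1)\lesssim\tau(u)$.*

*Proof.* Let $V(v)=G(v)-G(\infty)$ and $a(v)=\kappa+\chi(v)$. Then
$$\mathbb EV(v)V(v')=4\,\mathbb P\big(\sigma(v)\ne\sigma(\infty),\ \sigma(v')\ne\sigma(\infty)\big)\ge0.$$
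On $\mathcal E_0$ we have $\zeta(v)=\chi(v)\sigma^0$. So Lemma 1 gives $|a(v)-a(\infty)|\le\tau(v)^{0.9}$ for large $v$.

Fix $X=x$ and $\sigma^0=1$. The spin has its first flip after $u$ if
$$V(v)\ge2\sqrt\tau+|a(v)-a(\infty)|\quad\text{at all updates }v\le u,\tag{6}$$
$$G(\infty)+a(\infty)\in[-2\sqrt\tau,-\sqrt\tau].\tag{7}$$
Fix a large $u_*$ and put $\tau_0=\tau(u_*)$.

*Updates after $u_*$.* Define blocks $[\tau_{i+1},\tau_i]$ by $\tau_{i+1}=\max(\tau_i^{3/2},\tau)$. There are $O(\log L)$ of them.

The vectors $-2\sigma(\infty)\mathbf 1\{\text{a flip occurs after }v\}$ have orthogonal increments. Applying $W$ and using (5), we obtain a Brownian motion $B$ with
$$\operatorname{Var}(V(v)-B_{\tau(v)})\le C\tau(v)^2\log(1/\tau(v)).$$
By (G3), this difference is at most $\tau_i^{0.9}\le\sqrt{\tau_{i+1}}$ throughout block $i$, except with probability $\tau_i$.

On that block, (6) then follows from $B\ge4\sqrt{\tau_{i+1}}$ at the updates and at the two endpoints. Lemma 3 bounds the probability of this below by a quantity that is at least $c\tau_i^{1/4}$. The exceptional event therefore costs at most a factor $2$. By (G1), the event $\mathcal E$ that (6) holds at the updates after $u_*$ satisfies
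$$\mathbb P(\mathcal E)\ge\tau^{1/2+o(1)}e^{\Lambda}.$$
Here $\Lambda=\sum\psi(r)$, summed over the logarithmic lengths $r$ of the gaps between the updates and block endpoints.

For each bad $j$, the set $I_{j-1}\cup I_j\cup I_{j+1}$ contains an interval of logarithmic length $\epsilon/2$ with no update of $x$. If $n$ is the number of bad indices with $2^{-j}\ge\tau$, it follows that $\Lambda\ge c(\epsilon)(n-O(\log L))$, uniformly in $x$.

*Updates before $u_*$.* We have $\operatorname{Cov}(V(v),-G(\infty))=\frac12\|\sigma(v)-\sigma(\infty)\|^2$. This is continuous, and it is positive by Lemma 2, since $e(v)<e(\infty)$. Taking $-G(\infty)$ large shows that (6) holds on all of $[0,u_*]$ with probability $c_*>0$, independent of $u$ and $x$. By (G1), the whole of (6) has probability at least $c_*\mathbb P(\mathcal E)$.

*The endpoint.* Split $\sigma(\infty)$ according to whether the spin never flips, flips only before $u_*$, or flips after $u_*$. This gives $G(\infty)=Z_0+Z_1+Z_2$.

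The variable $Z_1$ is independent of $\mathcal E$. We may therefore require $|Z_1|$ to be at most a constant, losing at most half the probability. Since $\operatorname{Var}Z_2\le\tau_0$, we may also require $Z_2^2\le4\tau_0L$, losing at most $2\tau^2$. Finally, $Z_0$ has variance $p_0$ and is independent of $(V,Z_1,Z_2)$.

Thus (6) and (7) hold together with probability at least $\tau^{1+C\tau_0+o(1)}e^\Lambda$, where $C$ does not depend on $u_*$. The average of this probability over $x$ is at most $\tau$. Since $\tau_0$ is arbitrarily small, both claims follow. ∎

Set $\delta_j=1$ for bad $j$ and $\delta_j=\epsilon^{1/4}$ for good $j$. Then
$$\prod_{j\le k}(1+C\delta_j)\le2^{C\epsilon^{1/4}k+o(k)}.\tag{8}$$

**Lemma 6.** *Uniformly in $x$, $a>0$ and $\theta<\theta'\le\tau(1)$, as $\theta\to0$,*
$$\mathbb P\big(B_{\tau(v)}\ge-a\text{ at all updates $v$ of $x$ with }\tau(v)\in[\theta,\theta']\big)\le\theta^{-o(1)}\frac{a+\sqrt\theta}{\sqrt{\theta'}}.$$

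*Proof.* Let $\mathcal E_j$ impose the constraints with $\tau(v)\le2^{-j}$, and put $M_j=\mathbb E[(a+B_{2^{-j}})_+;\mathcal E_j]$. By (G1), $M_j\ge c2^{-j/2}\mathbb P(\mathcal E_j)$.

On $I_j$, consider the martingale $(a+B_{2^{-j-1}})_++B_s-B_{2^{-j-1}}$. Stop it at the first update at which it is negative. On $\mathcal E_j$ it is not stopped, and it dominates $a+B_s$.

Its final negative part is at most the largest increment of $B$ across a gap between updates in $I_j$. That increment is independent of $\mathcal E_{j+1}$ and has mean at most $C\delta_j2^{-j/2}$. Hence $M_j\le(1+C\delta_j)M_{j+1}$. Iterate from $2^{-j}\asymp\theta$ to $2^{-j}\asymp\theta'$, use (8), and let $\epsilon\to0$. ∎

**Lemma 7.** *(a) For large $u_1$, define $u_2$ by $\tau(u_2)=\tau(u_1)^{4/3}$. There is a unit vector $\xi\in\mathcal H$ such that $\phi(v)=\langle\xi,\sigma(v)\rangle$ is nonnegative, vanishes for $v\le u_1$, and is at least $\tau(u_1)^{2/3}$ for $v\ge u_2$.*

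*(b) For all sufficiently late intervals $I$, we have $\mathbb P(\operatorname{osc}_Ih\ge\kappa)\le Ce^{-c/\theta(I)}$.*

*Proof.* (a) Let $\mathcal E$ be the event that the spin flips exactly once, at a time in $(u_1,u_2]$. By Proposition 5 and (5), $\mathbb P(\mathcal E)\ge\tau(u_1)^{4/3}$. Consider
$$\sigma^0\big(\mathbb P(\mathcal E)p_0^{-1}\mathbf 1_{\mathcal E_0}-\mathbf 1_{\mathcal E}\big).$$
Its squared norm is at most $2\mathbb P(\mathcal E)$. Its inner product with $\sigma(v)$ is $2\mathbb P(\mathcal E,\text{ the flip occurs by time }v)$. Normalize it to obtain $\xi$.

(b) Since $K,\phi\ge0$, Lemma 1 gives, for $v\ge u_2$,
$$\tau(u_1)^{2/3}\int_{u_2}^vK(v,s)\,ds\le\langle\zeta(v)-\zeta(u_1),\xi\rangle\le\tau(u_1)^{1-o(1)}.$$
So the kernels $K(v,\cdot)$ have uniformly small tails. They are also bounded by $1$.

It follows that the $\zeta(v)$ form a bounded equicontinuous family on the compact space $[0,1]\times\{\pm1\}^{\mathbb N}$ of histories. They converge in $L^2$ as $v\to\infty$. By Arzelà–Ascoli, they converge uniformly on the support of the law of the history. Thus $\operatorname{osc}_I\zeta\le\kappa/2$ almost surely for late $I$, and Lemma 1 applied to $G$ finishes the proof. ∎

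By (b), outside an event of negligible probability, a spin that flips after $u$ keeps a margin above $\kappa$ forever. The dyadic argument for (5) now shows that flips other than the first after $u$ have negligible expected number and negligible expected total overshoot. All fields below have bounded second moments, so negligible events contribute negligibly to expectations.

## 6 Brownian approximation of the margins

Fix a large $u$. Define
$$\ell=L^2\sqrt\tau,\qquad q=\mathbb P(\lambda(u)\le\ell\mid\mathcal P_u),\qquad p=\mathbb P(\text{a flip occurs after }u\mid\mathcal P_u).$$

**Lemma 8.** *After an event of negligible probability is removed, the conditional law of $\lambda(u)$ given $\mathcal P_u$ has density at most $CL^3$ on $(-\infty,\kappa]$, and at most $Cq/\ell$ on $(-\infty,\ell/2]$.*

*Moreover, there is a $\mathcal P_u$-measurable $D_0$ with $\|D_0\|\lesssim\tau$ such that $\lambda(u)^-\lesssim\sqrt\tau+D_0$ outside a negligible event, and*
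$$\mathbb P(\lambda(u)\le r\mid\mathcal P_u)\lesssim r+\sqrt\tau+D_0\qquad(r\ge0).\tag{9}$$

*Proof.* Take $\xi$ from Lemma 7 with $\tau(u_1)=L^{-3}$. Condition on $X$, $\sigma^0$ and the restriction of $W$ to $\xi^\perp$. These determine the history up to $u_1$, and $Z=\sigma(u_1)W\xi$ is standard normal.

Remove the event $|Z|>L$. Also remove the event that the spin flips in $(u_1,u]$ and has $\lambda(u)\le\kappa$. Both have negligible probability.

Because $\phi\ge0$, the event of no flip in $(u_1,u]$ is a half-line $\{Z\ge z_0\}$. On it the history up to $u$ is fixed, and $\lambda(u)$ is affine in $Z$ with slope $s\ge L^{-2}$. At a point $z\ge z_0$ with $|z|\le L$, the normal density is at most
$$CL\,\mathbb P(Z\ge z_0)\qquad\text{and at most}\qquad C(s/\ell)\,\mathbb P(z\le Z\le z+\ell/2s).$$
Divide by $s$, multiply by any nonnegative function of the history, and integrate. This gives the two density bounds.

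The margin was nonnegative at the last update, so $\lambda(u)^-\le\operatorname{osc}_{[u-1,u]}h$. Let $D_0$ be $\operatorname{osc}_{[u-1,u]}\zeta$ plus the conditional probability of the negligible events used. Lemma 1 and Proposition 5 give the remaining claims. ∎

For $v\ge u$, freeze the spin at time $u$ and set
$$\tilde\zeta(v)=\int_0^vK(v,s)\sigma(s\wedge u)\,ds,\qquad\tilde\lambda(v)=\kappa+\sigma(u)\big(G(v)+\tilde\zeta(v)\big).$$
The first flip after $u$ occurs at the first update $T$ with $\tilde\lambda(T)<0$, and its overshoot is $-\tilde\lambda(T)$. The variable $D=\sup_{v\ge u}|\tilde\zeta(v)-\zeta(u)|$ is bounded and $\mathcal P_u$-measurable.

**Lemma 9.** *We have $\|D\|\lesssim\tau$, $\|p\|\lesssim\tau^{3/4}$ and $\|p\|\lesssim\|q\|+\tau$. There is a Brownian motion $B$, independent of $(\mathcal P_u,\lambda(u))$, such that outside a negligible event*
$$\sup_{v\ge u}\big|\sigma(u)(G(v)-G(u))-B_{\tau-\tau(v)}\big|\le L^2(\|p\|+\tau).\tag{10}$$

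*Proof.* Fix $\alpha\in(0,\frac12)$ and let $r\le\tau^\alpha$. On $\{D>r,\,D_0\le r\}$, (9) shows that $\lambda(u)>r+\ell$ with conditional probability at least $\frac12$. If also $\operatorname{osc}_{[u,\infty)}G\le\ell$, the spin survives until $|\tilde\zeta-\zeta(u)|$ reaches $r$. Up to a negligible error, therefore,
$$\mathbb P(D>r)\le\mathbb P(D_0>r)+2\,\mathbb P(\operatorname{osc}_{[u,\infty)}\zeta\ge r)\lesssim\tau^2/r^2.$$
Integrating gives $\|D\|^2\lesssim\tau^{2-2\alpha}$, and $\alpha$ is arbitrary.

Outside a negligible event, a flip requires $\lambda(u)\le D+\ell/2$. Absorb the conditional probability of that event into $D_0$. Then (9) gives
$$p\lesssim q+D+D_0\lesssim\sqrt\tau+D+D_0.$$
The first inequality gives $\|p\|\lesssim\|q\|+\tau$. The second, with $\mathbb Ep\le\tau$, gives $\|p\|^2\lesssim\tau^{3/2}+\tau\|p\|$.

Let $\Delta(v)=-2\sigma(u)\mathbf 1\{T\le v\}$ and $\bar\Delta(v)=\mathbb E[\Delta(v)\mid\mathcal P_u]$, so that $\|\bar\Delta(v)\|\le2\|p\|$. With $W'$ an independent copy of $W$, consider
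$$\sigma(u)\big[W(\Delta(v)-\bar\Delta(v))+W'\bar\Delta(v)\big].$$
This is a Brownian motion in the clock $4\mathbb P(T\le v)$. It is independent of $X$, $\sigma^0$ and the restriction of $W$ to $L^2(\mathcal P_u)$, which together determine $\mathcal P_u$ and $\lambda(u)$.

Repeated flips are negligible. So this clock differs negligibly from $\tau-\tau(v)$, and $\Delta(v)$ differs negligibly from $\sigma(v)-\sigma(u)$. Now (G3) gives (10). ∎

Set
$$Y(v)=\lambda(u)+B_{\tau-\tau(v)},\qquad\eta=D+L^2(\|p\|+\tau).$$
Then $|\tilde\lambda-Y|\le\eta$ outside a negligible event.

**Proposition 10.** *We have $\|q\|\lesssim\tau$. Consequently $\|p\|\lesssim\tau$ and $\|\eta\|\lesssim\tau$.*

*Proof.* Fix $\alpha\in(0,\frac14)$ and choose $v$ with $\theta:=\tau(v)=\tau^{1+\alpha}$. Write $q_v,\ell_v$ for the quantities at time $v$. The event $\mathcal A=\{\eta\le\sqrt\theta,\ p\le\frac12\}$ belongs to $\mathcal P_u$, and $\mathbb P(\mathcal A^c)\lesssim\tau^2/\theta$. By (9) at time $v$,
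$$\|q_v\mathbf 1_{\mathcal A^c}\|\lesssim\sqrt\theta\,\mathbb P(\mathcal A^c)^{1/2}+\theta\lesssim\tau.$$
Histories with a flip in $(u,v]$ contribute negligibly to $\|q_v\|$.

Now suppose that $\mathcal A$ holds, that $T>v$, and that $\lambda(v)\le\ell_v$. Outside a negligible event, the following hold for a deterministic $a$ with $\sqrt\theta\le a\lesssim\sqrt\theta$:

* $\lambda(u)\le\ell$;
* $|Y(\infty)|\le a$, where we use the last update before $v$ and $\tau(v-1)\lesssim\theta$;
* $Y(v')-Y(\infty)\ge-2a$ at all updates $v'\in(u,v]$.

Keep the third condition only for $\tau(v')\le\tau/2$. By Lemma 6, applied to the reversed Brownian motion, it has probability $\lesssim\sqrt{\theta/\tau}$. Given the increments it involves, the second condition has probability at most $Ca/\sqrt\tau$.

The joint conditional probability given $\mathcal P_u$ is thus $\lesssim(\theta/\tau)q$, up to a term of negligible mean. To obtain $q_v$, we divide by $\mathbb P(T>v\mid\mathcal P_u)\ge\frac12$. Hence
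$$\|q_v\|\lesssim\tau^\alpha\|q\|+\tau.$$

Let $d=\liminf_u\log\|q\|/\log\tau\ge0$. We have shown that $(1+\alpha)d\ge\min(d+\alpha,1)$ for all small $\alpha$. This forces $d\ge1$. ∎

Proposition 10 and Lemma 8 give, for every fixed $c_1>0$,
$$\mathbb E[\eta q]\lesssim\tau^2,\qquad\mathbb E\big[\lambda(u)^-+\eta+\ell\,;\ \eta>c_1\sqrt\tau,\ \lambda(u)\le\eta+\ell\big]\lesssim\|\eta+D_0\|^2\lesssim\tau^2.\tag{11}$$

Let $\mu$ be the intensity measure of the flips. Each flip is marked by its time, its clock value $\Theta$, and its overshoot $O$. By the definition of $\tau$,
$$\text{the $\Theta$-marginal of $\mu$ is exactly }\tfrac14\,d\Theta.\tag{12}$$

**Lemma 11.** *Let $u<v<\infty$. Suppose $\partial_s\Psi=\frac12\partial_y^2\Psi$ for $s\in(\tau(v),\tau]$, with $\Psi$ continuous up to $s=\tau(v)$, $\Psi(+\infty,s)=0$ and $|\partial_y\Psi|\le Ce^{-y_+^2/4\tau}$. Then*
$$\Big|\mathbb E\Psi(\lambda(v),\tau(v))+\int_{(u,v]}\Psi(-O,\Theta)\,d\mu-\mathbb E\Psi(\lambda(u),\tau)\Big|\lesssim\tau^2.\tag{13}$$
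*If $T_-$ is the first update after $u$ with $Y<-\eta$, then $\mathbb E|Y(T_-)^--\tilde\lambda(T)^-|\lesssim\tau^2$.*

*Proof.* By Lemma 7(b), the first two terms of (13) sum to $\mathbb E\Psi(\tilde\lambda(T\wedge v),\tau(T\wedge v))$, up to a negligible error.

The process $\Psi(Y(\cdot),\tau(\cdot))$ is a martingale, but $T$ need not be a stopping time for it. Let $T_+$ be the first update with $Y<\eta$. Then $T_\pm$ are stopping times, and $T_+\le T\le T_-$ outside a negligible event.

By (11), we may discard the event $\{\eta>\sqrt\tau\}$ and replace $\tilde\lambda$ by $Y$, at a cost $\lesssim\tau^2$. It remains to bound the expected oscillations of $Y$ and of $\Psi(Y,\tau)$ between $S_+=T_+\wedge v$ and $S_-=T_-\wedge v$. We allow $v=\infty$ here, which covers the last claim.

Fix $X$ and $B$. Let $g(y)$ be the value of $-B$ at the first update in $(u,v]$ with $y+B<0$, or at time $v$ if there is none. The function $g$ is nondecreasing up to a point and constant afterwards. Its total variation is at most $4\sup|B|$, and it varies only on $|y|\le\sup|B|$. Thus
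$$\int|g(y+\eta)-g(y-\eta)|\,dy\le8\eta\sup|B|.$$
Since $Y(S_+)-Y(S_-)=g(\lambda(u)+\eta)-g(\lambda(u)-\eta)$, the second density bound of Lemma 8 gives
$$\mathbb E\big[|Y(S_+)-Y(S_-)|;\ \eta\le\sqrt\tau\big]\le C\,\mathbb E[\eta q]+\text{negligible}\lesssim\tau^2.$$

Integrate Doob's weak maximal inequality over the levels between $\tau^2$ and $1$. This bounds the expected oscillation of $Y$ on $[S_+,S_-]$ with the loss of a factor $CL$. Since $\partial_y\Psi$ is bounded, the Burkholder–Davis–Gundy inequalities transfer the bound to $\Psi(Y,\tau)$. ∎

## 7 Proof of Theorem 1

Let $b(\theta)=\int_{\{\Theta<\theta\}}O\,d\mu$ be the total remaining overshoot. It is finite by (4).

**Proposition 12.** *As $\theta\to0$, we have $b(\theta)\le\theta^{2-o(1)}$.*

*Proof.* **Step 1: an almost conserved function.** Let $\Gamma(y,w)=\mathbb E(y+B_w)^-$. Then
$$\Gamma(-O,w)=\sqrt{\frac w{2\pi}}+\frac O2+\gamma(O,w),\qquad\gamma(O,w)=\tfrac12\big(\mathbb E|O+B_w|-\mathbb E|B_w|\big).$$
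We have $\gamma\ge0$ and $\partial_w\gamma=-(1-e^{-O^2/2w})/(2\sqrt{2\pi w})\le0$. It follows that
$$\gamma+w^2|\partial_w^2\gamma|\le C\min(O,O^2/\sqrt w).\tag{14}$$

Fix a large $u_*$. For $u\ge u_*$ and $0\le\theta\le\tau(u)$, define
$$\Phi_u(\theta)=\mathbb E\,\Gamma(\lambda(u),\tau(u)-\theta)-\frac{(\tau(u)-\theta)^{3/2}}{6\sqrt{2\pi}}+\int_{(u_*,u]}\Big[\frac O2+\gamma(O,\Theta-\theta)\Big]d\mu.$$
By (12), $\Phi_v(\theta)-\Phi_u(\theta)$ is exactly the expression in (13) for $\Psi(y,s)=\Gamma(y,s-\theta)$. So whenever $\tau(u)/2\le\tau(v)<\tau(u)$,
$$|\partial_\theta^k(\Phi_v-\Phi_u)(\theta)|\lesssim\tau(u)^{2-k}.\tag{15}$$
This holds for $k=0$ and $\theta\le\tau(v)$. It also holds for $k=1,2$ and $\theta\le\tau(v)/2$, by applying Lemma 11 to $\tau(u)^k\partial_w^k\Gamma$.

**Step 2: Taylor expansion at the end of the clock.** Take $\tau(u)=2\theta$. Summing (15) with $k=2$ over the scales from $u_*$ to $u$ gives
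$$|\Phi_u(\theta)-\Phi_u(0)-\theta\Phi_u'(0)|\le\theta^{2-o(1)}.$$
Using (15), replace $\Phi_u(\theta)$ by $\Phi_v(\theta)$, where $\tau(v)=\theta$. Replace $\Phi_u(0)$ and $\Phi'_u(0)$ by their limits as $u\to\infty$. These replacements cost $\theta^{2-o(1)}$.

The first two terms of $\Phi_u'(0)$ tend to zero in this limit, because $\mathbb Eq\lesssim\tau$. Discarding terms of favorable sign, we obtain
$$\tfrac12b(\theta)\le\mathbb E\lambda(v)^-+\int_{\{\theta\le\Theta<\tau(u_*)\}}R_\theta\,d\mu+\theta^{2-o(1)},\tag{16}$$
where
$$R_\theta=\gamma(O,\Theta-\theta)-\gamma(O,\Theta)+\theta\,\partial_w\gamma(O,\Theta).$$

Put $\omega=\min(O,O^2/\sqrt\Theta)$. By (14), $R_\theta\le C(\theta/\Theta)^2\omega$ when $\Theta\ge2\theta$. When $\theta\le\Theta<2\theta$, we use $R_\theta\le\gamma(O,\Theta-\theta)$. The average of this last contribution over $\theta\in I_k$ is at most $C\omega$.

**Step 3: the terms on the right are small at good scales.** Start the approximation of Section 6 at time $v$. The process $Y^-$ is a submartingale. Evaluating it at the next update and using (11),
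$$\mathbb E\lambda(v)^-\le\int_{(v,v+1]}O\,d\mu+\theta^{2-o(1)}.$$
If $\theta\in I_k$ and $k$ is good, a flip is counted here only if $\Theta<\theta\le e^\epsilon\Theta$. Hence the average of the integral over $\theta\in I_k$ is at most $C\delta_kb(2^{-k})$. For bad $k$ this bound is trivial.

We also claim that
$$\int_{\{\Theta\in I_j\}}\omega\,d\mu\le C\delta_j\,b(2^{1-j})+2^{-2j+o(j)}.\tag{17}$$
Only good $j$ require proof. Start the approximation at $u$ with $\tau=2^{1-j}$. Put $\delta=\epsilon^{1/4}$ and use $\omega\le2\delta O+O\mathbf 1\{O>\delta\sqrt\tau\}$. By (11), we may assume $\eta\le\delta\sqrt\tau/4$.

If $O>\delta\sqrt\tau$, then $T=T_-$ and $O':=-Y(T_-)-\eta\ge O/2$. Therefore $O\le4O'^2/(\delta\sqrt\tau)$. Set $O'=0$ when $T_-=\infty$.

When $\tau(T_-)\in I_j$, the preceding update is after $u$, the value of $Y$ there is at least $-\eta$, and the step has variance $w\le\epsilon\tau$. A centered Gaussian of variance $w$ has mean excess at most $\sqrt w$ over any nonnegative level. Integrating over levels gives
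$$\mathbb E[O'^2;\ \tau(T_-)\in I_j]\le2\sqrt{\epsilon\tau}\,\mathbb EO'.$$
By Lemma 11, $\mathbb EO'\le b(\tau)+\tau^{2-o(1)}$. Since $\sqrt\epsilon/\delta=\delta$, this proves (17).

**Step 4: iteration.** Put $a_k=4^kb(2^{-k})$, so that $a_k\le4a_{k-1}$. Averaging (16) over $\theta\in I_k$ gives
$$a_{k+1}\le C\sum_{1\le j\le k}\delta_ja_{j-1}+2^{o(k)}.$$
By the discrete Grönwall inequality and (8), $a_k\le2^{C\epsilon^{1/4}k+o(k)}$. Let $\epsilon\to0$. ∎

**Lemma 13.** *Fix $\alpha\in(0,\frac14)$. For large $u$, if $w=\tau(u)-\tau(u+1)\ge\tau^{2-\alpha}$, then*
$$\int_{(u,u+1]}O\,d\mu\ge\tfrac1{16}\tau^{\alpha/4}w^{3/2}.$$

*Proof.* Put $r=\tau^{\alpha/4}\sqrt w\ge\tau^{1-\alpha/4}$. Let $v$ be the spin's update in $(u,u+1]$. Restrict to the positions with $\tau-\tau(v)\ge w/2$. By (12), these carry flips of total mass $w/8$.

The event $\mathcal A=\{|\zeta(v)-\zeta(u)|\le r\}$ belongs to $\mathcal P_u$, since the spin is constant on $[u,v)$. By Lemma 1 and Proposition 10, the flips outside $\mathcal A$ have mass at most
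$$\|p\|\,\mathbb P(\mathcal A^c)^{1/2}\lesssim\tau w/r\le\tau^{\alpha/4}w.$$

On $\mathcal A$, (10) gives $|\tilde\lambda(v)-Y(v)|\le2r$ outside a negligible event. A flip with $O<r$ then requires $|Y(v)|\le3r$, whereas $Y(v)<-3r$ forces a flip.

Given the data at time $u$, the variable $Y(v)$ is Gaussian with variance in $[w/2,w]$. Whatever its mean,
$$\mathbb P(|Y(v)|\le3r)\le CL\frac r{\sqrt w}\,\mathbb P(Y(v)<-3r)+\text{negligible}.$$
So the flips with $O<r$ have mass $o(w)$. Those with $O\ge r$ have mass at least $w/16$. ∎

*Proof of Theorem 1.* The bound on $\int_0^\infty\rho$ was obtained from (4).

Fix $\alpha\in(0,\frac14)$ and a large $u$. Let $n$ be the least integer with $\tau(u+n)\le\tau/2$. For $0\le i<n$, put $w_i=\tau(u+i)-\tau(u+i+1)$. Lemma 13 and Proposition 12 give
$$\sum_{i:\,w_i\ge\tau^{2-\alpha}}w_i^{3/2}\le C\tau^{-\alpha/4}b(\tau)\le\tau^{2-\alpha}.$$
By Hölder's inequality,
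$$\frac\tau2\le\sum_{i<n}w_i\le n\tau^{2-\alpha}+n^{1/3}\tau^{(4-2\alpha)/3}.$$
Hence $n\ge c\tau^{-1+2\alpha}$.

The time $t$ with $\tau(t)=\tau/2$ is at least $n-1$. Therefore $\tau(t)\ge ct^{-1/(1-2\alpha)}$ for all large $t$. Since $\alpha$ is arbitrary, $\int_t^\infty\rho\ge t^{-1-o(1)}$. The bound for the energy follows from $e'\ge2\kappa\rho$. ∎

## 8 What remains open

We expect $\rho\asymp t^{-2}$ for $\kappa>0$, which would make the lower bound of Theorem 1 sharp. A proof would have to show that the quadratic term in the expansion behind (16) does not vanish. We have not shown this.

The threshold is used in two ways: it makes the number of flips finite, and it makes repeated late flips rare. At $\kappa=0$, a spin that has just flipped is still close to the boundary, and the argument for (5) fails. The question of [DGPZ25] therefore remains open at exactly $\kappa=0$, where Theorem 2 and its corollary are all that we prove.
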